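# The Optimal Regret of Online Ad Procurement in Every Convex World

Claude

*Autonomous unpublished manuscript*

**Abstract.** An advertiser on an autobidding platform sets a vector of levers in each period and sees one value of an unknown concave conversion function. Regret bounds for this problem have been derived one model of non-stationarity at a time. We describe a world by the set of paths that the benchmark lever may follow, and we determine the minimax dynamic regret of every convex world, up to factors polynomial in the dimension and $\log T$ and an additive $\sqrt T$. The answer is a formula in covering numbers. For a time-homogeneous world it is the solution $R$ of $\log N(R)=R^2/T$, where $N$ is the $\ell_1$ covering number of the set of paths. The formula remains valid, up to $T^{o(1)}$, when nature must commit in advance. For any collection of convex, time-homogeneous worlds with a mild symmetry, we also find all regret vectors that one algorithm can guarantee against a reactive environment. Their frontier has a single parameter. The upper bounds extend to long-term constraints for benchmarks that pace their resources. The main step converts any low-regret algorithm into a compression scheme for the paths of the world.

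## 1. Introduction

An advertiser who buys impressions through an autobidding platform sets a few levers, such as a budget and a target cost per conversion, and later learns what they produced. Liang, Lu and Zhou [14] model this as bandit online convex optimization (BOCO) with long-term constraints, and measure regret against the best sequence of decisions. They analyze one algorithm in five input models, or *worlds*. Their analysis attaches a comparator path to each world and bounds the regret against a path of length $P$ by $\tilde O(T^{3/4}\sqrt{1+P})$. They leave open what the optimal regret is, and whether one algorithm can attain it in many worlds. A general answer faces two difficulties.

**No list of worlds is complete.** A market may combine a drifting weekly cycle, a smooth trend, outages, and a sale on known dates. Path length does not measure the difficulty of such a market. A path that alternates between two decisions has length of order $T$, yet is as easy to learn as two constants.

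**Worlds compete for exploration.** Under bandit feedback, the experiments needed to track a volatile market are wasted in a quiet one. Rates that are attainable separately need not be attainable together.

We therefore ask: *given an arbitrary description of how the best lever may move, what is the optimal regret? Given several descriptions, which guarantees can one algorithm offer at once?* Our contributions are as follows.

**1. The optimal regret of every convex world (Theorem 4.2).** We define a complexity $\Gamma(\mathcal C)$ from the covering numbers of a set $\mathcal C$ of paths. For every convex $\mathcal C$ it gives the minimax regret. Hence a simple design is always near-optimal: split the calendar into a few parts, and discretize the paths at one resolution on each part.

**2. The trade-off between worlds (Theorem 4.3).** For convex, balanced, time-homogeneous worlds, an algorithm's regret $B$ in its easiest world determines what it can do in all the others. Regret $R\ge B$ is attainable in $\mathcal C$ essentially when $BR\ge T\log N(\mathcal C,R)$, and not otherwise.

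**3. A lower-bound method (Section 4).** Low regret lets one describe a path accurately in *most* periods. We show that, for convex sets, such descriptions can be upgraded to descriptions that are accurate in mean, with logarithmic losses.

| World | Optimal regret | Optimal regret given baseline $B$ |
|---|---|---|
| Stationary | $\sqrt T$ | $B$ |
| $\delta$-corrupted | $\sqrt T+\delta$ | $B+\delta$ |
| Period $q$ | $\sqrt{qT}$ | $B+qT/B$ |
| Path length $P$ | $\sqrt T+P^{1/3}T^{2/3}$ | $B+T\sqrt{P/B}$ |
| Trend with $\nu$ derivatives | $T^{(\nu+1)/(2\nu+1)}$ | $B+TB^{-\nu/(\nu+1)}$ |

*Table 1. Special cases for one lever and $\sqrt T\le B\le T$. Entries are capped at $T$ and are tight up to logarithms.*

### 1.1 Related works

**Autobidding and many worlds.** The many-worlds viewpoint comes from Balseiro, Lu and Mirrokni [2], whose decision maker sees each request before acting. Our treatment of constraints uses the dual descent and safe stopping of [2, 14].

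**Bandit convex optimization.** Static regret $\tilde O(d^{3/2}\sqrt T)$ is attainable [1]. Dynamic regret has been studied for particular measures of change [4, 15, 25]. In particular, Liu et al. [15] obtain optimal rates for switches and functional variation, and the upper bound $P^{1/3}T^{2/3}$. The periodic and smooth exponents in the middle column of Table 1 have finite-armed counterparts [7, 10, 19]. Marinov and Zimmert [16] and Qian and Wei [20] prove trade-offs for constructed policy classes and for switching comparators. Theorem 4.3 gives a trade-off for each prescribed class.

**General characterizations.** With full information and linear losses, regret against a class of sequences reduces to static problems governed by Rademacher-type quantities [6, 9]. Entropy equations are classical in estimation [12, 24], including under arbitrary convex constraints [17]. The decision-estimation coefficient [8] gives general bandit bounds, but its upper and lower bounds differ by an entropy factor, which is the quantity at issue here. We know of no earlier class-by-class characterization of bandit dynamic regret rates. Our upper bounds apply the information-ratio method [5, 11, 21] in a standard way. The new work is in the lower bounds.

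**Notation.** Assume $T\ge16$ and put $L=\lceil\log_2T\rceil$. The norm $\|\cdot\|$ is Euclidean. For paths $y,z$ and $S\subseteq[T]$, let $\|y-z\|_S=\sum_{t\in S}\|y_t-z_t\|$. We write $I$ for mutual information and $\mathrm{Ent}$ for Shannon entropy, both in nats. The notation $O(\cdot)$ hides absolute constants, and a tilde also hides logarithms.

## 2. Autobidding with bandit feedback in an arbitrary world

### 2.1 Autobidding as bandit optimization

The lever set $\mathcal X\subset\mathbb R^d$ is a convex body with diameter at most 1 and centroid $0$. Let $\mathcal F$ be the set of concave 1-Lipschitz functions from $\mathcal X$ to $[0,1]$.

In period $t$, nature picks a distribution $\mathcal P_t$ on $\mathcal F$ and draws $f_t\sim\mathcal P_t$. Simultaneously the advertiser picks $x_t\in\mathcal X$, possibly at random, and she then observes $f_t(x_t)$. Let $F_t$ be the mean function of $\mathcal P_t$.

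An *input* is a rule for choosing $\mathcal P_t$ from past decisions, past draws and private randomness. It is *oblivious* if $\mathcal P_1,\dots,\mathcal P_T$ are fixed in advance. The regret against a fixed path $y\in\mathcal X^T$ is
$$\mathcal R_T(y)=\mathbb E\sum_{t\in[T]}\big(F_t(y_t)-F_t(x_t)\big).$$
An input is *aligned with* $y$ if $y_t$ always maximizes $F_t$. In that case $\mathcal R_T(y)$ is the regret against the hindsight optimum.

### 2.2 Worlds as sets of lever paths

A *world* is a nonempty set $\mathcal C\subseteq\mathcal X^T$. Its minimax regret is
$$V(\mathcal C)=\inf_{\text{algorithms}}\ \sup_{\text{inputs},\ y\in\mathcal C}\mathcal R_T(y).$$
Define $V^{\rm opt}(\mathcal C)$ by allowing only inputs aligned with $y$, and $V^{\rm obl}(\mathcal C)$ by allowing only oblivious inputs. Both are at most $V(\mathcal C)$. Besides convexity, we use two properties.

**Time-homogeneous.** $\mathcal C$ consists of the restrictions to $[T]$ of a subset of $\mathcal X^{\mathbb Z}$ that is invariant under all time shifts.

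**Balanced.** $(y-y')/(2d)\in\mathcal C$ for all $y,y'\in\mathcal C$. Since $-\mathcal X\subseteq d\mathcal X$, the intersection of $\mathcal X^T$ with any origin-symmetric convex set is balanced.

Let $N_S(\mathcal C,D)$ be the least number of $\|\cdot\|_S$-balls of radius $D$, centered in $\mathcal X^T$, that cover $\mathcal C$. Put $H_S(\mathcal C,D)=1+\log N_S(\mathcal C,D)$.

**Definition 2.1 (Complexity of a world).** Let
$$\Gamma(\mathcal C)=\inf\sum_j\Big(D_j+\sqrt{|S_j|\,H_{S_j}(\mathcal C,D_j)}\Big),$$
where the infimum is over partitions of $[T]$ into nonempty sets $S_j$ and radii $D_j>0$. Also let
$$\Gamma^*(\mathcal C)=\inf\Big\{D>0:H_{[T]}(\mathcal C,D)\le \frac{D^2}{T}\Big\},\qquad \Gamma_B(\mathcal C)=\inf_{D>0}\Big(B+D+\frac{T\,H_{[T]}(\mathcal C,D)}{B}\Big).$$

Since $H$ is nonincreasing in $D$, we have $\Gamma\le2\Gamma^*$ and $\Gamma^*\le\inf_{B\ge\sqrt T}\Gamma_B\le3\Gamma^*$.

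### 2.3 Long-term constraints

In the constrained model of [14], we take oblivious inputs that draw pairs $(f_t,g_t)$. Each of the $K$ components of $g_t$ is concave, 1-Lipschitz and $[-1,1]$-valued, and $G_t$ denotes the mean of $g_t$. The advertiser also observes $g_t(x_t)$ and must ensure $\sum_tg_t(x_t)\ge0$. She knows a number $\beta\in(0,1]$ and a safe decision at which every component is at least $\beta$.

A path $y$ is *$(q,\delta)$-paced* if there is a set $E$ of at most $\delta$ periods such that $\sum_{t\in J\setminus E}G_{k,t}(y_t)\ge-q$ for every interval $J$ and every $k$.

Our lower bounds use no constraints. They apply to the constrained model by taking $g_t\equiv1$.

## 3. A constrained BOCO framework based on covers

The algorithm has three components.

**1. A learner for a finite list of paths.** Let $\kappa=O(d^4\log(dT))$, with $\kappa\ge1$, be the constant in (A.2).

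**Lemma 3.1 (List learner).** Let $\mathcal Y\subset\mathcal X^n$ be finite, with $n\le T$. Let $w$ be positive weights on $\mathcal Y$ with sum at most 1, and let $\eta>0$. Some algorithm satisfies, for every input and every $y\in\mathcal Y$,
$$\mathcal R_n(y)\le\eta^{-1}\log(1/w(y))+\eta\kappa n+3.$$

**2. Covers as lists.** For one world, take a near-optimal partition in Definition 2.1 and run a separate list learner on each $S_j$, with a $D_j$-cover as its list. For several worlds, run one list learner on a union of covers, with $\eta=B/(T\sqrt\kappa)$. We call the result the *primal learner*. Without constraints it is the whole algorithm.

**3. Dual descent and safe stopping.** With constraints, the primal learner receives a rescaled Lagrangian.

> **Algorithm 1.** Fix $B\ge\sqrt T$. Set $\gamma=1/(\beta B\sqrt K)$ and $\lambda_1=0$. For $t=1,\dots,T$:
>
> 1. If $\sum_{s<t}g_{k,s}(x_s)-1+\beta(T-t)<0$ for some $k$, play the safe decision in all remaining periods and stop.
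> 2. Play the primal learner's decision $x_t$. Report $h_t(x_t)$ to it, where $h_t=(f_t+\lambda_t^\top g_t+1/\beta)/(1+2/\beta)$.
> 3. Let $\lambda_{t+1}$ be the Euclidean projection of $\lambda_t-\gamma g_t(x_t)$ onto $\{\lambda\ge0:\|\lambda\|_1\le1/\beta\}$.

## 4. Performance analysis and optimality

We begin with the constraints.

**Lemma 4.1 (Constraint satisfaction and its cost).** Algorithm 1 always satisfies $\sum_tg_t(x_t)\ge0$. Suppose the primal learner has regret at most $R\ge0$ against $y$ on every input, and $y$ is $(q,\delta)$-paced. Then Algorithm 1 satisfies
$$\mathcal R_T(y)\le\beta^{-1}\big(3R+2+\delta+q+\sqrt K\,(B+qT/B)\big).$$

The next two theorems are the main results.

**Theorem 4.2 (Optimal regret in one world).** Every world satisfies $V(\mathcal C)=O(\sqrt\kappa)\,\Gamma(\mathcal C)$. If $\mathcal C$ is convex, then
$$\Gamma(\mathcal C)\le O(L^4)\big(V^{\rm opt}(\mathcal C)+\sqrt T\big),\qquad \Gamma(\mathcal C)\le e^{O(\sqrt{L\log L})}\big(V^{\rm obl}(\mathcal C)+\sqrt T\big).$$
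If $\mathcal C$ is also time-homogeneous, all three bounds hold with $\Gamma^*$ in place of $\Gamma$.

The term $\sqrt T$ can be dropped when $\mathcal C$ contains two constant paths whose values are a constant distance apart, by the usual two-point lower bound.

**Theorem 4.3 (Optimal regret in many worlds).** Let $\mathcal C_1,\dots,\mathcal C_M$ be worlds.

1. For every $B\ge\sqrt T$, one algorithm has $\mathcal R_T(y)\le O(\sqrt\kappa\log(2i))\,\Gamma_B(\mathcal C_i)$ for all $i$, all $y\in\mathcal C_i$ and all inputs.
2. Suppose each world is convex, balanced and time-homogeneous. Take any algorithm, and let $R_i$ be its largest regret against a path of $\mathcal C_i$ on an input aligned with that path. Put $B=\sqrt T+\min_iR_i$. Then, for every $i$,
$$\Gamma_B(\mathcal C_i)\le(dL)^{O(1)}\big(R_i+\sqrt T\big).$$

For examples, take $\mathcal X=[-\frac12,\frac12]$ and $q\le T$. Let $\mathcal C(q,P,\delta)$ contain the paths within $\|\cdot\|_{[T]}$-distance $\delta$ of some $z\in\mathcal X^T$ with $\sum_{t\le T-q}|z_{t+q}-z_t|\le P$. This describes a cycle that drifts and is occasionally corrupted. For a fixed integer $\nu\ge1$, let $\mathcal C^\nu$ contain the paths $\varphi(t/T)$ with $\varphi:\mathbb R\to\mathcal X$ and $|\varphi^{(\nu)}|\le1$.

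**Corollary 4.4 (Table 1).** These worlds are convex, balanced and time-homogeneous. For $\sqrt T\le B\le T$, with constants depending on $\nu$,
$$\Gamma_B(\mathcal C(q,P,\delta))=\tilde\Theta\Big(\min\Big\{T,\ B+\frac{qT}B+T\sqrt{\frac PB}+\delta\Big\}\Big),\qquad \Gamma_B(\mathcal C^\nu)=\tilde\Theta\big(B+TB^{-\nu/(\nu+1)}\big).$$

We now outline the lower bounds. Full proofs are in Appendix A.

A natural attempt draws a path $\theta$ from a packing and uses the loss $s\|x-\theta_t\|$. Regret is then linear in the advertiser's error, while the information she receives is quadratic in it. If the paths differ greatly in a few periods, those periods reveal too much, and this argument loses a polynomial factor. We proceed in three steps instead. Below, a *random path in $\mathcal C$* always takes finitely many values.

**From regret to descriptions that are usually accurate.** Nature lowers the slope whenever the advertiser's posterior is widely spread. This puts a fixed price, in regret, on each unit of information.

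**Lemma 4.5.** Let $R\ge\sqrt T$. Suppose an algorithm has $\mathcal R_T(y)\le R$ whenever $y\in\mathcal C$ and the input is aligned with $y$. For every $\varepsilon\in(0,1)$, nonempty $S\subseteq[T]$ and random path $\theta$ in $\mathcal C$, there is a random $Z\in(\mathbb R^d)^T$ with
$$\sum_{t\in S}\mathbb P(\|Z_t-\theta_t\|>r)\le\varepsilon|S|,\qquad r=\frac{8R}{\varepsilon|S|},\qquad I(\theta;Z)=O\Big(\frac{LR^2}{\varepsilon|S|}\Big).$$

**Lemma 4.6.** Suppose also that $\mathcal C$ is balanced, and that the same algorithm has $\mathcal R_T(0)\le B$ on inputs aligned with the zero path, where $B\ge\sqrt T$. Then the conclusion holds with
$$r=\frac{96d^{5/2}R}{\varepsilon|S|},\qquad I(\theta;Z)=O\Big(\frac{d^4L^2BR}{\varepsilon^3|S|}\Big).$$

**From usually accurate to accurate in mean.** These descriptions may fail badly in periods that depend on $\theta$. Convexity repairs this. Average $\theta$ with $m-1$ independent public copies, describe the average, and subtract the copies. The error grows by a factor $m$, but $\theta$ now has only a $1/m$ share of the influence on where the description fails. Repetition then reduces the failure probability to $O(1/m)$.

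The statement is modeled on the theorems of Stein [22] and Nikishin [18], which pass from boundedness in probability to weak-type bounds. Hiding an instance among public copies is a device from communication complexity [3].

**Lemma 4.7 (Averaging).** Let $p\in[1,2]$, $r\ge1/T$ and $S\subseteq[T]$. Let $\theta$ be a random path in $\mathcal X^T$ and $W$ any side information. Write $(\theta^i,W^i)_{i\le m}$ for independent copies and $\bar\theta$ for the average of the $\theta^i$. Suppose that for each $m\in\{2^0,2^1,\dots,2^{2L}\}$ there is a random $Z$ with
$$I(\theta^{1:m};Z\mid W^{1:m})\le k,\qquad \sum_{t\in S}\mathbb P\big(\|Z_t-\bar\theta_t\|>rm^{1/p-1}\big)\le b.$$
Then there are a set $A\subseteq S$ and a random $\hat\theta\in\mathcal X^T$ such that
$$|S\setminus A|\le18Lb,\qquad I(\theta;\hat\theta\mid W)\le36L^2k,\qquad \mathbb E\|\hat\theta_t-\theta_t\|^p\le200Lr^p\quad(t\in A).$$

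**From descriptions to covers.** Call $\mathcal C$ *$(D,\Phi)$-compressible* if, for every nonempty $S\subseteq[T]$ and random path $\theta$ in $\mathcal C$, there are a deterministic $A\subseteq S$ and a random $\hat\theta\in\mathcal X^T$ with
$$|A|\ge\tfrac34|S|,\qquad I(\theta;\hat\theta)\le\Phi/|S|,\qquad\mathbb E\|\hat\theta-\theta\|_A\le D.$$
The set $A$ may depend on the law of $\theta$. A minimax argument removes this dependence.

**Lemma 4.8.** If $\mathcal C$ is $(D,\Phi)$-compressible with $D\ge1$ and $\Phi\ge T$, then $\Gamma(\mathcal C)=O(L^2)(D+\sqrt\Phi)$. If $\mathcal C$ is also time-homogeneous, then $H_{[T]}(\mathcal C,D')=O(L^2\Phi/T)$ for some $D'=O(L^2D)$.

## 5. Additional discussions

**The constrained worlds of [14].** By concavity, a stochastic input has a constant optimal path, which is $(0,0)$-paced. Averaging over cycles shows that a periodic input with $q\mid T$ has a $q$-periodic optimal path, which is $(q,0)$-paced. Under $\delta$ corruptions, the uncorrupted optimum is $(0,\delta)$-paced. It loses at most $\delta(1+1/\beta)$ to the hindsight optimum, because its optimal multiplier has $\ell_1$-norm at most $1/\beta$.

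Apply Lemma 4.1 and Theorem 4.3 to the periodic worlds $q=1,\dots,T$, whose entropies at radius 1 are $O(qdL)$. With $B=\sqrt T$ and fixed $d,K,\beta$, one always-feasible algorithm has regret $\tilde O(\sqrt T)$, $\tilde O(\sqrt T+\delta)$ and $\tilde O(q\sqrt T)$ in these three models. This removes the $T^{3/4}$ terms of [14]. We do not address their ergodic model or their adversarial competitive ratio.

**The partition is needed.** Suppose the path is $q$-periodic during a known sale of $\ell$ periods and constant otherwise. Separating the sale gives $\Gamma=\tilde O(\sqrt T+\sqrt{q\ell})$. The packing bound of Appendix A.10 gives $\Gamma^*=\Omega(\min\{\ell,\sqrt{qT}\})$. For $\ell=T^{3/4}$ and $q=T^{1/2}$, these are $T^{5/8}$ and $T^{3/4}$.

**Limits of the results.** The list learner is not computationally efficient, and Theorem 4.2 leaves a gap of $d^2$. The lower bound of Theorem 4.3 uses inputs that react to the advertiser. For oblivious inputs, or for worlds that also restrict the shape of the functions, better trade-offs may be possible, as they are in the finite-armed setting of [20]. We have no characterization for non-convex worlds.

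## Appendix A. Proofs for Sections 3 and 4

### A.1 Additional definitions and lemmas

We repeatedly use the following fact. If $Y_1,\dots,Y_n$ are independent given $(\theta,W)$, then $I(\theta;Y_{1:n}\mid W)\le\sum_iI(\theta;Y_i\mid W)$.

All our hard inputs have the form $f_t=F_t+\zeta_t$. Here $F_t\in\mathcal F$ takes values in $[\frac14,\frac34]$, and the $\zeta_t$ are independent with density $\phi(z)=4\cos^2(2\pi z)$ on $[-\frac14,\frac14]$. Thus $f_t\in\mathcal F$. In periods where we do not specify $F_t$, it equals $\frac12$. Let $\mathcal H_t=(x_s,f_s(x_s))_{s\le t}$ be the transcript.

**Lemma A.1 (Information in a transcript).** Let $\theta$ take finitely many values, and let $F_t$ be determined by $(\theta,W,\mathcal H_{t-1})$. For any algorithm run with fresh randomness,
$$I(\theta;\mathcal H_T\mid W)\le O(L)\Big(1+\sum_t\mathbb E\operatorname{Var}\big(F_t(x_t)\mid W,\mathcal H_{t-1},x_t\big)\Big).\tag{A.1}$$

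*Proof.* Given $\mathcal H_{t-1}$, the decision $x_t$ is independent of $(\theta,W)$. By the chain rule, it suffices to show $I(\mu;\mu+\zeta)\le O(L)(\operatorname{Var}\mu+1/T)$ for every random $\mu\in[\frac14,\frac34]$ independent of $\zeta$.

Let $P_a$ be the law of $a+\zeta$. The squared Hellinger distance satisfies
$$\mathsf h^2(P_a,P_{a'})\le(a-a')^2\int\big((\sqrt\phi)'\big)^2=4\pi^2(a-a')^2.$$
Put $Q=(1-\frac1T)P_{\mathbb E\mu}+\frac1T\mathrm{Unif}[0,1]$. Then $dP_a/dQ\le4T$, and convexity gives $\mathsf h^2(P_a,Q)\le4\pi^2(a-\mathbb E\mu)^2+2/T$. Now use $I(\mu;\mu+\zeta)\le\mathbb E\,\mathrm{KL}(P_\mu\|Q)$ and Lemma B.2. ∎

### A.2 Proof of Lemma 3.1

We first show that there is a finite set $\mathcal G\subset\mathcal X$ with the following property. For every finitely supported random $f\in\mathcal F$ with mean $\bar f$, some distribution $\rho$ on $\mathcal G$ satisfies
$$\mathbb E\max f-\int\bar f\,d\rho\le\frac3T+\Big(\kappa\,\mathbb E\int(f-\bar f)^2d\rho\Big)^{1/2}.\tag{A.2}$$

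By John's theorem, $\mathcal X=\Psi(\mathcal K)$, where $\Psi$ is affine and $\mathcal K$ lies between the centered balls of radii 1 and $d$. The map $\Psi$ is $\frac12$-Lipschitz because $\mathcal X$ has diameter at most 1. Apply Lemma B.1, with $n=T$, to the functions
$$z\mapsto\tfrac T{T+1}\big(1-f(\Psi z)\big)+\tfrac m2\|z\|^2.$$
They satisfy its hypotheses, and the quadratic term is at most $1/(2T+2)$. This gives (A.2) with $2/T$ and a distribution on $\mathcal X$. Rounding to a net of radius $1/(T(1+2\sqrt\kappa))$ costs at most $1/T$ more.

Restrict the advertiser to $\mathcal G$, and let her replace each observation $f_t(x_t)$ by a random bit with that mean. She then has finitely many deterministic strategies. Let nature choose a pair (input, $y$), with payoff $\mathcal R_n(y)-\eta^{-1}\log(1/w(y))$. By Lemma B.3, it suffices to bound the payoff against a known, finitely supported prior on pairs.

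Let $Y$ be the path drawn from the prior. Condition on the advertiser's past decisions and bits, and let $f^y$ be the conditional mean of $f_t$ given also $Y=y$. She draws $x_t$ from the distribution that (A.2) provides for $f^Y$.

Let $I_t$ be the conditional information about $Y$ in her new decision and bit. Pinsker's inequality gives $I_t\ge2\,\mathbb E\int(f^Y-\bar f)^2d\rho$. Her conditional regret is therefore at most
$$3/T+\sqrt{\kappa I_t/2}\le3/T+\eta\kappa+I_t/\eta.$$
Finally, $\mathbb E\sum_tI_t\le\mathrm{Ent}(Y)\le\mathbb E\log(1/w(Y))$. ∎

### A.3 Proof of Lemma 4.1

Let $\tau$ be the last period in which Step 2 is executed, or $0$ if there is none. The test in Step 1 gives $\sum_{t\le\tau}g_{k,t}(x_t)\ge-\beta(T-\tau)$. The safe periods make up this deficit, which proves feasibility.

For any $\lambda$ in the dual domain, projected gradient descent satisfies
$$\sum_{t\le\tau}(\lambda_t-\lambda)^\top g_t(x_t)\le\frac1{2\gamma\beta^2}+\frac{\gamma KT}2\le\frac{\sqrt KB}\beta.$$
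If $\tau=T$, take $\lambda=0$. Otherwise some $k$ has $\sum_{t\le\tau}g_{k,t}(x_t)<1-\beta(T-\tau-1)$, and we take $\lambda=e_k/\beta$. In both cases,
$$T-\tau+\sum_{t\le\tau}\lambda_t^\top g_t(x_t)\le(2+\sqrt KB)/\beta.$$

The functions $h_t$, continued by zero after $\tau$, form an input for the primal learner. Both $\lambda_t$ and the event $t\le\tau$ are determined before period $t$. Hence
$$\mathcal R_T(y)\le\frac{3R+2+\sqrt KB}\beta-\mathbb E\sum_{t\le\tau}\lambda_t^\top G_t(y_t).$$

Define $v_0=0$ and $v_t=(v_{t-1}-G_t(y_t)\mathbf 1\{t\notin E\})_+$ componentwise. Pacing gives $v_t\in[0,q]^K$. Also $\|\lambda_{t+1}-\lambda_t\|_1\le\gamma K$. Summation by parts yields
$$-\sum_{t\le\tau}\lambda_t^\top G_t(y_t)\le\frac\delta\beta+\sum_{t\le\tau}\lambda_t^\top(v_t-v_{t-1})\le\frac{\delta+q}\beta+q\gamma KT.$$
Substituting $\gamma$ completes the proof. ∎

### A.4 Proof of Lemma 4.5

For $t\in S$, define recursively
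$$c_t=\mathbb E[\theta_t\mid\mathcal H_{t-1}],\qquad u_t=\mathbb E\big[\|\theta_t-c_t\|\mid\mathcal H_{t-1}\big],\qquad s_t=\frac r{4\max(r,u_t)},$$
$$F_t(x)=\tfrac12-s_t\big(\|x-\theta_t\|-\|c_t-\theta_t\|\big).$$
The quantities $c_t$ and $s_t$ are fixed functions of the transcript. So for each value $y$ of $\theta$, this is an input aligned with $y$.

Let $\Delta_t=s_t\,\mathbb E[\|x_t-\theta_t\|\mid\mathcal H_{t-1},x_t]$. The regret guarantee gives $\mathbb E\sum_{t\in S}\Delta_t\le R$. By Jensen's inequality and then the triangle inequality,
$$\Delta_t\ge s_t\|x_t-c_t\|,\qquad\Delta_t\ge s_tu_t/2=\min(u_t,r)/8.$$

For any three points $x,v,c$,
$$\big|\|x-v\|-\|c-v\|-\|x-c\|\big|\le2\min(\|x-c\|,\|v-c\|).$$
The conditional variance of $F_t(x_t)$ is therefore at most $4s_t^2\|x_t-c_t\|u_t\le r\Delta_t$. By (A.1), $I(\theta;\mathcal H_T)\le O(L)(1+rR)$. This is the required bound, since $rR\ge1$.

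Take $Z_t=c_t$ on $S$ and $Z_t=0$ elsewhere. By Markov's inequality,
$$\sum_{t\in S}\mathbb P(\|c_t-\theta_t\|>r)\le\sum_{t\in S}\mathbb E\min(1,u_t/r)\le8R/r=\varepsilon|S|.\qquad∎$$

### A.5 Proof of Lemma 4.6

We describe one lever coordinate $i$ at a time, using an entropy decrement argument in the style of [23]. Put
$$\varepsilon'=\varepsilon/d,\qquad\rho=\frac{24R}{\varepsilon'|S|},\qquad z_t=\Big\lfloor\frac{\theta_{t,i}}{2d\rho}\Big\rfloor.$$
Since $\rho\ge T^{-1/2}$, each $z_t$ takes at most $T$ values. For any side information $W$, the potential $\sum_{t\in S}\mathrm{Ent}(z_t\mid W)$ thus lies in $[0,L|S|]$.

Given $W$, draw $\theta'$ independently from the conditional law of $\theta$, and define $z'_t$ from it. Put $\xi_t=(\theta_{t,i}-\theta'_{t,i})/(2d)$. Let $\sigma_t=\operatorname{sign}(z_t-z'_t)$ if $|z_t-z_t'|\ge2$, and $\sigma_t=0$ otherwise. If $\sigma_t\ne0$, then $\sigma_t\xi_t>\rho$. If $\sigma_t=0$, then $|\xi_t|<2\rho$.

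**Claim.** If $\sum_{t\in S}\mathbb E|\sigma_t|>\varepsilon'|S|$, then $W$ can be enlarged so that the potential falls by at least $\varepsilon'^2|S|/256$ and $I(\theta;W)$ rises by $O(L\rho B)$.

*Step 1: the input.* For $a\in[-1,1]$, put $\ell^0(a)=\frac32(|a|-2\rho)_+$ and
$$\ell_t(a)=\begin{cases}|a-\xi_t|-|\xi_t|+\frac12|a|,&\sigma_t\ne0,\\ \ell^0(a),&\sigma_t=0.\end{cases}$$
This function is convex and $\frac32$-Lipschitz, and it vanishes at 0. Its minimum, $-|\sigma_t\xi_t|/2$, is attained at $\xi_t$.

Write $\mathbb E_t$ for expectation given $(W,\mathcal H_{t-1})$, and set
$$\pi_t=\mathbb E_t|\sigma_t|,\qquad b_t=\mathbb E_t\sigma_t,\qquad u_t=\mathbb E_t|\sigma_t\xi_t|,\qquad\bar\ell_t=\mathbb E_t\ell_t.$$
Call $t\in S$ *active* if $|b_t|\le\pi_t/4$. Let $s_t=\rho/(6\max(\rho,u_t))$ in active periods and $s_t=0$ otherwise. Run the algorithm on $F_t(x)=\frac12-s_t\ell_t(x_i)$.

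*Step 2: the information cost.* When $\sigma_t\ne0$, convexity gives $|a-\xi_t|-|\xi_t|\ge-\sigma_ta$. So in an active period,
$$\bar\ell_t(a)\ge\tfrac14\pi_t|a|+(1-\pi_t)\ell^0(a)\ge0.\tag{A.3}$$
When $\sigma_t\neq0$, we also have
$$\ell_t(a)-\ell^0(a)=\big(|a-\xi_t|-|\xi_t|-|a|\big)+\tfrac32\min(|a|,2\rho).$$
The two terms have opposite signs, and each is at most $3\min(|a|,|\xi_t|)$ in absolute value. Hence $\operatorname{Var}_t\ell_t(a)\le9\min(\pi_ta^2,u_t|a|)$.

If $|a|\le4\rho$, then (A.3) bounds this variance by $144\rho\,\bar\ell_t(a)$. If $|a|>4\rho$, then $\bar\ell_t(a)\ge|a|/4$, and the variance is at most $36u_t\bar\ell_t(a)$. In every period, therefore,
$$\operatorname{Var}_tF_t(x)\le24\rho\,s_t\bar\ell_t(x_i).$$

Fix $W$, and consider a second input that draws $f_t$ afresh from its conditional law given $(W,\mathcal H_{t-1})$. By induction on $t$, it produces the same law of transcripts. Its mean function is $\frac12-s_t\bar\ell_t(x_i)$, so by (A.3) it is aligned with the zero path. Thus $\mathbb E\sum_ts_t\bar\ell_t(x_{t,i})\le B$. Since $\rho B\ge1$, (A.1) gives
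$$I(\theta,\theta';\mathcal H_T\mid W)=O(L\rho B).\tag{A.4}$$

*Step 3: progress.* For fixed $(W,\theta,\theta')$, the original input is aligned with $(\theta-\theta')/(2d)\in\mathcal C$. Using (A.3) and $u_t\ge\rho\pi_t$,
$$R\ge\mathbb E\sum_ts_t\big(\bar\ell_t(x_{t,i})+u_t/2\big)\ge\frac\rho{12}\,\mathbb E\sum_{t\text{ active}}\pi_t.$$
Inactive periods of $S$ have $\pi_t<4|b_t|$. Hence
$$\varepsilon'|S|<\sum_{t\in S}\mathbb E\pi_t\le\frac{\varepsilon'|S|}2+4\sum_{t\in S}\mathbb E|b_t|.$$
By Cauchy–Schwarz, $\sum_{t\in S}\mathbb Eb_t^2\ge\varepsilon'^2|S|/64$.

Symmetry gives $\mathbb E[\sigma_t\mid W]=0$. Pinsker's inequality and the chain rule then give
$$\tfrac12\mathbb Eb_t^2\le I(z_t,z'_t;\mathcal H_T\mid W)\le I(z_t;\mathcal H_T,\theta'\mid W)+I(z'_t;\mathcal H_T,\theta\mid W).$$
One of the last two terms has sum at least $\varepsilon'^2|S|/256$ over $S$. The pairs $(\theta,W)$ and $(\theta',W)$ have the same law, so after renaming we may assume it is the first.

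Replace $W$ by $(W,\theta',\mathcal H_T)$. The potential falls by the claimed amount. Since $I(\theta;\theta'\mid W)=0$, the added information is bounded by (A.4). This proves the claim.

*Conclusion.* Start from constant $W$. After at most $256L/\varepsilon'^2$ enlargements, the hypothesis of the claim fails. At that point,
$$\sum_{t\in S}\mathbb P\big(|\theta_{t,i}-\theta'_{t,i}|\ge4d\rho\big)\le\varepsilon'|S|,\qquad I(\theta;\theta')\le I(\theta;W)=O(L^2\rho B/\varepsilon'^2).$$
Carry this out for each $i$, independently given $\theta$. Take the $i$th coordinate of $Z$ from the $i$th copy $\theta'$. A union bound gives the lemma with $r=4d^{3/2}\rho$. ∎

### A.6 Proof of Lemma 4.7

Fix $m=2^j$. Let $E_t$ be the event $\|Z_t-\bar\theta_t\|>rm^{1/p-1}$, and put $A_j=\{t\in S:\mathbb P(E_t)\le1/8\}$. Then $|S\setminus A_j|\le8b$.

*One probe.* Given $(\theta,W)$, choose $J\in[m]$ uniformly. Put $(\theta,W)$ in position $J$, fill the other positions with fresh independent copies, and generate $Z$. Output
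$$Y=mZ-\sum_{i\ne J}\theta^i.$$
Outside $E_t$ we have $\|Y_t-\theta_t\|\le rm^{1/p}$. The index $J$ and the fresh copies are independent of $(\theta,W)$, so
$$I(\theta;Y\mid W)\le\frac1m\sum_iI\big(\theta^i;Z\mid W^{1:m},(\theta^l)_{l\ne i}\big)\le k.$$

*Failures depend little on $\theta$.* Let $\psi^i_t=\mathbb P(E_t\mid\theta^i,W^i)$. The centered functions of different copies form mutually orthogonal subspaces of $L^2$. Bessel's inequality therefore gives $\sum_i\operatorname{Var}\psi_t^i\le\mathbb P(E_t)$.

Given $(\theta,W)$, the probe suffers $E_t$ with probability $\psi_t=\frac1m\sum_i\psi^i_t(\theta,W)$. For $t\in A_j$, this variable has mean at most $1/8$. By convexity, its variance is at most $1/(8m)$. Chebyshev's inequality gives
$$\mathbb P(\psi_t>1/4)\le8/m.$$

*Repetition.* Draw $16L$ probes, independently given $(\theta,W)$. Let $U_{j,t}$ be the set of $x\in\mathcal X$ that lie within $rm^{1/p}$ of more than half of the probes in period $t$. Any two majorities intersect, so $U_{j,t}$ has diameter at most $2r2^{j/p}$.

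If $\psi_t\le1/4$, Hoeffding's inequality shows that $U_{j,t}$ misses $\theta_t$ with conditional probability at most $e^{-2L}\le1/m$. Hence
$$\mathbb P(\theta_t\notin U_{j,t})\le9\cdot2^{-j}\qquad(t\in A_j).$$

*Combining scales.* Do this for $j=0,\dots,2L$, independently given $(\theta,W)$, and put $U_{2L+1,t}=\mathcal X$. The diameter bound also holds for this last set, because $r\ge1/T$.

As in Lepski's method [13], take the least $j$ for which $\bigcap_{l\ge j}U_{l,t}$ is nonempty. Let $\hat\theta_t$ be the lexicographically first point of this compact set.

If every $U_{j,t}$ contains $\theta_t$, the error is at most $2r$. Otherwise let $j$ be the largest index with $\theta_t\notin U_{j,t}$. Then $\theta_t$ and $\hat\theta_t$ both lie in $U_{j+1,t}$. For $t\in A=\bigcap_jA_j$, it follows that
$$\mathbb E\|\hat\theta_t-\theta_t\|^p\le(2r)^p\Big(1+\sum_{j=0}^{2L}2^{j+1}\cdot9\cdot2^{-j}\Big)\le200Lr^p.$$
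Since $L\ge4$, we have $|S\setminus A|\le8(2L+1)b\le18Lb$. The total information is at most $16L(2L+1)k\le36L^2k$. ∎

### A.7 Proof of Lemma 4.8

Fix a nonempty $S$ and put $k=\Phi/|S|\ge1$. We first find $A^*\subseteq S$ and $D_0=O(LD)$ with
$$|A^*|\ge|S|/2,\qquad H_{A^*}(\mathcal C,D_0)=O(Lk).\tag{A.5}$$

Let $\mathcal N\subseteq\mathcal C$ be a finite 1-net for $\|\cdot\|_{[T]}$. For $A\subseteq S$ with $|A|\ge\frac34|S|$, and a distribution $Q$ on $\mathcal X^T$, define
$$\psi(y;A,Q)=-\log\mathbb E_{z\sim Q}\exp\big(-k\|y-z\|_A/D\big)\in[0,kT/D].$$
For any distribution $P$, the Gibbs variational inequality gives
$$\psi(y;A,Q)\le\mathrm{KL}(P\|Q)+(k/D)\,\mathbb E_{z\sim P}\|y-z\|_A.$$

Given a random path $\theta$ in $\mathcal N$, take $A$ and $\hat\theta$ from compressibility. Let $Q$ be the law of $\hat\theta$, and $P$ its law given $\theta=y$. Averaging gives $\mathbb E\psi(\theta;A,Q)\le2k$. By Lemma B.3, there is a random pair $(A,Q)$ with $\mathbb E\psi(y;A,Q)\le3k$ for every $y\in\mathcal N$.

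Put $A^*=\{t\in S:\mathbb P(t\in A)\ge\frac12\}$. Then $|A^*|\ge|S|/2$. Let $n=L+2$. Let $\mathcal Y\subseteq\mathcal N$ be a maximal set whose pairwise $\|\cdot\|_{A^*}$-distances exceed $26nD$.

Draw $n$ independent pairs $(A_i,Q_i)$. With probability at least $3/4$, the sets $A_i$ cover $A^*$. With probability at least $1/2$, the average of $\sum_i\psi(y;A_i,Q_i)$ over $y\in\mathcal Y$ is at most $6nk$. Fix an outcome with both properties. At least half of the $y\in\mathcal Y$ then satisfy $\sum_i\psi(y;A_i,Q_i)\le12nk$.

Draw $z^i\sim Q_i$ independently. For $t\in A^*$, let $z_t=z^i_t$ for the first $i$ with $t\in A_i$. Then $\|y-z\|_{A^*}\le\sum_i\|y-z^i\|_{A_i}$. So each $y$ in that half satisfies $\mathbb E\exp(-k\|y-z\|_{A^*}/D)\ge e^{-12nk}$, and consequently
$$\mathbb P\big(\|y-z\|_{A^*}\le13nD\big)\ge e^{-12nk}-e^{-13nk}\ge\tfrac12e^{-12nk}.$$
These events are disjoint, so $|\mathcal Y|\le4e^{12nk}$. By maximality, $\mathcal Y$ covers $\mathcal C$ on $A^*$ at radius $D_0=26nD+1$. This proves (A.5).

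*General worlds.* Apply (A.5) to $[T]$, remove $A^*$, and repeat on the remainder. This gives a partition into at most $L+1$ sets. Each contributes $O(LD+\sqrt{L\Phi})$ to $\Gamma$.

*Time-homogeneous worlds.* Apply (A.5) once, with $S=[T]$. For a uniformly random integer $\tau$ with $|\tau|<T$, a given period lies in $A^*+\tau$ with probability at least $1/4$. Since $T(3/4)^{4L}<1$, some $4L$ translates of $A^*$ cover $[T]$.

By time-homogeneity, $N_{(A^*+\tau)\cap[T]}(\mathcal C,D_0)\le N_{A^*}(\mathcal C,D_0)$. Combining one cover for each translate gives $H_{[T]}(\mathcal C,4LD_0)=O(L^2\Phi/T)$. ∎

### A.8 Proof of Theorem 4.2

**Upper bound.** On each $S_j$, use Lemma 3.1 with uniform weights on a smallest $D_j$-cover. Write $H_j=H_{S_j}(\mathcal C,D_j)$ and take $\eta=\sqrt{H_j/(\kappa|S_j|)}$. For this learner, everything that happens outside $S_j$ is part of the input. By the Lipschitz property, its regret is at most $D_j+2\sqrt{\kappa|S_j|H_j}+3$. Sum over $j$.

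**Aligned inputs.** Put $R=V^{\rm opt}(\mathcal C)+\sqrt T$ and $\varepsilon=1/(72L)$. Fix $S$ and a random path $\theta$ in $\mathcal C$.

By convexity, each average $\bar\theta$ in Lemma 4.7 is a random path in $\mathcal C$. Generate $Z$ from $\bar\theta$ by Lemma 4.5, so that $I(\theta^{1:m};Z)=I(\bar\theta;Z)$. Lemma 4.7 then applies with constant $W$ and
$$p=1,\qquad r=O(LR/|S|),\qquad b=\varepsilon|S|,\qquad k=O(L^2R^2/|S|).$$
It shows that $\mathcal C$ is $(O(L^2R),O(L^4R^2))$-compressible. Lemma 4.8 gives $\Gamma=O(L^4R)$. In the time-homogeneous case it also gives $\Gamma^*=O(L^4R)$.

**Oblivious inputs.** Nature can no longer adjust the slope during a run. We instead run the algorithm repeatedly and halve the error each time. Put
$$R=V^{\rm obl}(\mathcal C)+\sqrt T,\quad\omega=\sqrt{\frac{\log L}L},\quad p=1+\omega,\quad\varepsilon=\frac1{800L^2},\quad\Lambda=\varepsilon^{-2/\omega}.$$
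Fix $S$ and $\theta$, and let $a^*=4^{1+\omega L}R/(\varepsilon^2|S|)$. We maintain side information $W$, a set $A\subseteq S$ and a number $a$ such that
$$\mathbb E\|\theta_t-c_t\|^p\le a^p\quad(t\in A),\qquad\text{where }c=\mathbb E[\theta\mid W].\tag{A.6}$$
Initially $W$ is constant, $A=S$ and $a=1$. While $a\ge a^*$, we perform the following round.

For each $m=2^j\le4^L$, take $m$ independent copies of $(\theta,W)$. Let $\bar\theta$ and $\bar c$ be the corresponding averages, and put $a_m=am^{1/p-1}$. For independent centered vectors $X_i$, symmetrization gives
$$\mathbb E\Big\|\sum_iX_i\Big\|^p\le2^p\,\mathbb E\Big(\sum_i\|X_i\|^2\Big)^{p/2}\le4\sum_i\mathbb E\|X_i\|^p.$$
Hence $\mathbb E\|\bar\theta_t-\bar c_t\|^p\le4a_m^p$ for $t\in A$.

Let $\tilde\theta_t\in\mathcal X$ be the projection of $\bar\theta_t$ onto the ball of radius $\Lambda a_m$ about $\bar c_t$. Then
$$\mathbb E\|\bar\theta_t-\tilde\theta_t\|\le4a_m^p/(\Lambda a_m)^{\omega}=4\varepsilon^2a_m.$$

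Put $s=R/(\varepsilon^2a_m|S|)$. We have $s\le1/4$, because $a_m\ge a4^{-\omega L}$ and $a\ge a^*$. Run the algorithm on $F_t(x)=\frac12-s\|x-\tilde\theta_t\|$ for $t\in A$. Once the copies are fixed, this input is oblivious, and $\bar\theta\in\mathcal C$. The regret guarantee against $\bar\theta$ gives
$$\sum_{t\in A}\mathbb E\|x_t-\bar\theta_t\|\le\frac Rs+2\sum_{t\in A}\mathbb E\|\bar\theta_t-\tilde\theta_t\|\le9\varepsilon^2a_m|S|.$$
Therefore $\sum_{t\in A}\mathbb P(\|x_t-\bar\theta_t\|>\varepsilon a_m)\le9\varepsilon|S|$.

The function $F_t$ is within $s\Lambda a_m$ of $\frac12-s\|x-\bar c_t\|$, which is determined by $W^{1:m}$. So (A.1) yields
$$I(\theta^{1:m};x_{1:T}\mid W^{1:m})\le k,\qquad k=O\big(L\Lambda^2\varepsilon^{-4}R^2/|S|\big).$$

Apply Lemma 4.7 on $A$, with $Z=x_{1:T}$ and $r=\varepsilon a\ge1/T$. It removes at most $162L\varepsilon|S|$ periods. On the remaining ones,
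$$\mathbb E\|\hat\theta_t-\theta_t\|^p\le200L(\varepsilon a)^p\le(a/4)^p.$$
Append $\hat\theta$ to $W$. Conditional expectation is a contraction in $L^p$, so the new conditional mean has at most twice the $L^p$ error of $\hat\theta$. Thus (A.6) holds with $a/2$, and $I(\theta;W)$ has risen by at most $36L^2k$.

Since $a^*\ge T^{-1/2}$, there are at most $L$ rounds. Together they remove fewer than $|S|/4$ periods. At the end, $\mathbb E\|c-\theta\|_A\le a^*|S|$ and $I(\theta;c)\le36L^3k$.

Both $4^{\omega L}$ and $\Lambda$ are $e^{O(\sqrt{L\log L})}$. Hence $\mathcal C$ is $(\chi R,\chi R^2)$-compressible with $\chi=e^{O(\sqrt{L\log L})}$. Lemma 4.8 bounds $\Gamma$, and also $\Gamma^*$ in the time-homogeneous case. ∎

### A.9 Proof of Theorem 4.3

*Part 1.* Choose $D_i$ attaining $\Gamma_B(\mathcal C_i)$ within a factor 2, and a smallest $D_i$-cover of $\mathcal C_i$, of size $N_i$. Give each of its members weight $1/(2i^2N_i)$, adding weights if a path appears in several covers. Apply Lemma 3.1 with $\eta=B/(T\sqrt\kappa)$. For $y\in\mathcal C_i$,
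$$\mathcal R_T(y)\le D_i+\sqrt\kappa\,\frac TB\log(2i^2N_i)+\sqrt\kappa B+3.$$

*Part 2.* Every balanced world contains the zero path. So the algorithm has regret at most $B$ on inputs aligned with that path.

Put $R=R_i+\sqrt T\ge B$. Repeat the aligned case of A.8, with Lemma 4.6 in place of Lemma 4.5. It shows that $\mathcal C_i$ is $(\chi R,\chi BR)$-compressible with $\chi=(dL)^{O(1)}$. By Lemma 4.8, some $D'=O(L^2\chi R)$ satisfies $TH_{[T]}(\mathcal C_i,D')/B=O(L^2\chi R)$. Insert $D'$ in the definition of $\Gamma_B$. ∎

### A.10 Proof of Corollary 4.4

Both worlds are convex and symmetric, hence balanced. The world $\mathcal C^\nu$ is time-homogeneous by definition. For $\mathcal C(q,P,\delta)$, impose the same two inequalities on $\mathbb Z$. Any path of the world extends to such a sequence: continue $z$ periodically at both ends, and set $y=z$ there.

*Upper bounds.* A single ball of radius $T$ gives $\Gamma_B\le3T$.

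For $\mathcal C(q,P,\delta)$, fix $D\ge1$. Along each residue class modulo $q$, record $z_t$ to precision $D/T$ at the start, and again whenever it has moved by more than $D/T$ since the last record. There are at most $q+PT/D$ records, and each costs $O(L)$ nats. Thus the entropy at radius $\delta+2D$ is $O(L)(q+PT/D)$. Take $D=\max(1,T\sqrt{P/B})$.

For $\mathcal C^\nu$, the classical Kolmogorov–Tikhomirov estimate bounds the entropy at radius $D\le T$ by $O_\nu((T/D)^{1/\nu})$. Take $D=TB^{-\nu/(\nu+1)}$.

*Lower bounds.* Suppose a world contains all signed sums of $n$ disjointly supported bumps, each of $\ell_1$-norm at least $\mu/n$. Two sums in a ball of radius $\mu/8$ differ in at most $n/8$ signs. Hoeffding's inequality then gives $H_{[T]}(\mathcal C,\mu/8)=\Omega(n)$. Hence
$$\Gamma_B=\Omega(\min\{\mu,nT/B\}).$$
The following bumps give the remaining terms.

- **Period.** Use the $q$ residue classes, with height $1/2$. Here $n=q$ and $\mu=T/4$.
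- **Corruption.** Use the $T$ single periods, with height $\min(1/2,\delta/T)$.
- **Drift.** We may assume $1/B\le P\le B$, since the term is at most $B$ for smaller $P$ and is capped for larger $P$. List the periods one residue class after another. Take $n=\lceil\sqrt{PB}\rceil$ consecutive runs of length $\lfloor T/n\rfloor$, with height $P/(2n)$.
- **Smooth trend.** Use $n=\lfloor B^{1/(\nu+1)}\rfloor$ translates of a smooth bump of width $T/n$ and height $\Theta_\nu(n^{-\nu})$.

Minimizing over $B$ gives the middle column of Table 1. ∎

## Appendix B. Supplementary lemmas

**Lemma B.1 ([11], Theorem 3 of the arXiv version).** Let $\mathcal K\subset\mathbb R^d$ be a convex body containing a unit ball, and put $m=1/((n+1)\operatorname{diam}(\mathcal K)^2)$. Let $\mathscr F$ be the set of $n$-Lipschitz, $m$-strongly convex functions from $\mathcal K$ to $[0,1]$. For every $\bar f\in\mathscr F$ and every finitely supported random $f\in\mathscr F$, some probability measure $\rho$ on $\mathcal K$ satisfies
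$$\int\bar f\,d\rho-\mathbb E\min f\le\frac1n+\Big(O\big(d^4\log(nd/m)\big)\,\mathbb E\int(\bar f-f)^2d\rho\Big)^{1/2}.$$

**Lemma B.2 (see [8], Appendix A).** Let $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. If $dP/dQ\le v$, then $\mathrm{KL}(P\|Q)\le(2+\log v)\,\mathsf h^2(P,Q)$.

**Lemma B.3 (Minimax theorem).** Consider a zero-sum game with bounded payoffs in which one player has finitely many pure strategies. The game has a value over finitely supported mixed strategies, and that player has an optimal mixed strategy.
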